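\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\calA}{\mathcal{A}}\newcommand{\calF}{\mathcal{F}}\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}\newcommand{\calM}{\mathcal{M}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbP}{\mathbb{P}}\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dS}{\mathrm{d}_{\mathrm{S}}}\newcommand{\sign}{\mathrm{sign}}

\newtheorem{theorem}{Theorem}
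\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Sample Complexity of Multi-Round 1-bit Compressive Sensing with Generative Priors and Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1-bit compressive sensing with a generative prior, a unit vector in the range of a known generative model is estimated from the signs of linear measurements. We study this problem when the measurements are taken in $R$ adaptive rounds and an adversary may flip $t$ of the signs. For $L$-Lipschitz models on a $k$-dimensional ball of radius $r$, we show under mild conditions that the minimax number of measurements for accuracy $\epsilon$ is
\[
\Theta\bigg(\epsilon^{-1/R}\Big(t+\frac{k\log(Lr/\epsilon)}{\min\{R,\ \log(1/\epsilon)/R\}}\Big)\bigg)
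\]
for all $1\le R\le\log\frac1\epsilon$ and $t\ge0$, with absolute implied constants. The lower bound holds for arbitrary randomized designs that know the model. It implies that the costs of model complexity and accuracy multiply for any fixed number of rounds, and that the error floor caused by a fraction $\tau$ of flips is $(\Theta(\tau))^R$. We also go beyond the worst case: with $O(\log\frac1\epsilon)$ rounds, the optimal number of measurements for \emph{every} continuous generative model is its metric entropy plus $t$, up to constant factors in the count and in the scale. Finally, we specialize the upper bounds to neural networks.
\end{abstract}

\section{Introduction}\label{sec:intro}

A comparator is about the simplest measurement device available, and 1-bit compressive sensing (CS) \cite{BB08} asks how well a structured signal can be recovered from comparator outputs alone. The structure has traditionally been sparsity. Since the work of Bora \emph{et al.}~\cite{Bor17}, it is often taken to be membership in the range of a generative model.

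Liu, Gomes, Tiwari and Scarlett \cite{LGTS20} studied the combination of the two. For an $L$-Lipschitz model with $k$-dimensional inputs of norm at most $r$, they showed that $O(\frac k\epsilon\log\frac{Lr}{\epsilon})$ Gaussian measurements give accuracy $\epsilon$, and that $\Omega(k\log(Lr)+\frac k\epsilon)$ non-adaptive measurements can be necessary. With $O(\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon})$ measurements, of which a fraction $\tau$ is flipped, they obtained error $O(\epsilon+\tau)$. They also noted that for sparse signals the two costs can sometimes be made to add, by first locating the support and then refining \cite{Flo19}, and left open whether generative models admit anything similar.

A signal from such a model can be described to accuracy $\epsilon$ with only $O(k\log\frac{Lr}{\epsilon})$ bits. We ask what it takes for sign measurements to approach this number. We allow the strongest form of ``locate, then refine'': the measurements are taken in $R$ rounds, each designed with knowledge of the model and of all earlier outcomes. We determine the resulting tradeoff between measurements, rounds, accuracy and noise.

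\subsection{Related Work}

{\bf Non-adaptive 1-bit CS:} Lower bounds of order $\frac k\epsilon$, obtained by counting the cells of a hyperplane arrangement, appear in \cite{Jac13,Ach17}. Upper bounds for general sets are given in \cite{OR15,DM21}, and for ReLU networks with dithering in \cite{Qiu20}. Ma, Wu and Liu \cite{Ma26} recently analyzed posterior sampling for arbitrary prior distributions under Gaussian noise. Their upper bound at low noise is $\epsilon^{-2}$ times an approximate metric entropy, and they leave adaptive designs aside. For linear measurements, lower bounds based on placing a hard set in the range of a Lipschitz map appear in \cite{Kam19,LS20}.

{\bf Adaptive 1-bit CS:} The closest work is that of Baraniuk \emph{et al.}~\cite{Bar17}. Using $O(\log\frac1\epsilon)$ batches with adaptive thresholds, they recover $s$-sparse vectors in $\bbR^n$ from $O(s\log\frac ns\cdot\log\frac1\epsilon)$ measurements. Our setting and results differ as follows:
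\begin{itemize}
\item We treat general priors and every number of rounds, with matching lower bounds.
\item We pay for the complexity of the prior once, rather than once per batch.
\item Our adversary may spend its whole budget in a single round.
\item Their algorithms run in polynomial time, whereas our decoders search over a net.
\end{itemize}

{\bf Search and active learning:} Discounting a candidate for each answer that contradicts it is a classical device in searching with lies \cite{Riv80}. Nowak \cite{Now11} identifies one of $N$ halfspaces with $O(\log N)$ sequential queries. Dasgupta \cite{Das05} measures progress through pairs of distant hypotheses. Tosh and Dasgupta \cite{TD17} use the sum of pairwise distances as a potential, in the noiseless case with one query per round; their general bound has an extra factor $\log\frac1\epsilon$. Our potentials are weighted, higher-power versions of theirs.

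Several other ingredients are borrowed. Shrinking Gaussian queries along the current estimate is a form of margin-based localization \cite{BBZ07,DKS18}. Sensing through phases of complex Gaussian measurements is studied in \cite{JF21}. The fact that very few linear measurements suffice when they are very precise is used in \cite{JM16}.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:rounds}, we determine the minimax sample complexity of Lipschitz generative models up to absolute constants, for all numbers of rounds and flips (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:ub}, we give the optimal scheme. It tracks a small number of random projections to high precision, and increases their number at random times. A simpler variant recovers all signals simultaneously.
\item In Section~\ref{sec:lb}, we give the matching lower bound, using a random Cantor-like model that is hard for all adaptive designs at once.
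\item In Section~\ref{sec:every}, we show that logarithmically many rounds attain the metric entropy of each individual model, even when a small constant fraction of the signs is flipped. Section~\ref{sec:nn} treats neural networks.
\end{itemize}

\subsection{Notation}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\sign(0)=1$. The symbols $c,C,C_0,C_1,\ldots$ and all implied constants are absolute. We write $\calS^{n-1}$ for the unit sphere ($n\ge2$) and $B_2^k(r)$ for the ball of radius $r$ in $\bbR^k$. The least size of an $\eta$-net of $\calK$ contained in $\calK$ is $N(\calK,\eta)$. If $G:B_2^k(r)\to\calS^{n-1}$ is $L$-Lipschitz, the volumetric bound gives
\begin{equation}\label{eq:cover}
N(G(B_2^k(r)),\eta)\le(3Lr/\eta)^k\qquad(0<\eta\le Lr).
\end{equation}
The angle between two nonzero vectors, divided by $\pi$, is denoted by $\dS$. For unit vectors $\bx,\by$ and a standard Gaussian vector $\bg$, we have (see \cite[Sec.~III]{LGTS20})
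\begin{equation}\label{eq:angle}
\bbP\big(\sign\langle\bg,\bx\rangle\ne\sign\langle\bg,\by\rangle\big)=\dS(\bx,\by),\qquad
\tfrac1\pi\|\bx-\by\|\le\dS(\bx,\by)\le\tfrac12\|\bx-\by\|.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:normalize}
\big\|\bu/\|\bu\|-\bv/\|\bv\|\big\|\le2\|\bu-\bv\|/\|\bu\|.
\end{equation}

\section{A Limited Number of Rounds}\label{sec:rounds}

We begin with the measurement model.

\begin{definition}
An \emph{$(R,m)$-scheme} is a possibly randomized procedure that, in round $j=1,\ldots,R$, chooses a real matrix $\bA_j$ based on $\bb_1,\ldots,\bb_{j-1}$ and receives a sign vector $\bb_j$. Whatever it receives, it uses at most $m$ rows in total. It then outputs an estimate $\hat\bx$.

The vector $\bb_j$ is obtained from $\sign(\bA_j\bx)$ by an adversary that knows $\bx$ and all choices made so far, including $\bA_j$. The adversary flips at most $t$ entries over all rounds.

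For $\calK\subseteq\calS^{n-1}$, let $m^*(\calK;\epsilon,R,t)$ be the least $m$ for which some $(R,m)$-scheme has $\bbP(\|\hat\bx-\bx\|\le\epsilon)\ge\frac23$ for every $\bx\in\calK$ and every adversary.
\end{definition}

We use the abbreviations
\begin{equation}
H=k\log\frac{Lr}{\epsilon},\qquad q=\epsilon^{-1/R},\qquad\lambda=\log q=\frac{\log(1/\epsilon)}{R},\qquad\mu=\max\{1,\min\{R,\lambda\}\}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that the following holds for all integers $R\ge1$ and $t\ge0$. If $\epsilon\le1/C_0$, $k\ge C_0$, $Lr\ge\epsilon^{-1/R}$ and $n\ge H$, then
\begin{equation}\label{eq:main}
\sup_G\ m^*\big(G(B_2^k(r));\epsilon,R,t\big)=\Theta\bigg(\epsilon^{-1/R}\Big(t+\frac H\mu\Big)\bigg),
\end{equation}
where the supremum is over all $L$-Lipschitz maps $G:B_2^k(r)\to\calS^{n-1}$.
\end{theorem}

\begin{remark}
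Let $t=0$. For fixed $R$, the sample complexity is $\Theta(\epsilon^{-1/R}k\log\frac{Lr}{\epsilon})$. For $R=1$ this is the upper bound of \cite{LGTS20}, and a second round replaces $\frac1\epsilon$ by $\frac1{\sqrt\epsilon}$. Letting $Lr\to\infty$ shows that no fixed number of rounds achieves $O(k\log(Lr))+f(k,\epsilon)$, for any function $f$. Thus, the additive behavior in \cite{Flo19} has no counterpart for general generative models, even with feedback between the stages.

The rate $O(H)$ is attainable if and only if $R=\Omega(\log\frac1\epsilon)$. Between the two extremes, \eqref{eq:main} changes form at $R=\sqrt{\log(1/\epsilon)}$.
\end{remark}

\begin{remark}
Write $\tau=t/m$. Theorem~\ref{thm:main} says that accuracy $\epsilon$ is achievable if $\epsilon\ge[C(\tau+\frac{H}{\mu m})]^R$, and is not achievable in general if $\epsilon\le[c(\tau+\frac{H}{\mu m})]^R$. For small $\tau$, each additional round therefore multiplies the error floor by $\Theta(\tau)$.
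\end{remark}

\subsection{Upper Bound}\label{sec:ub}

The upper bound depends on the model only through a covering number.

\begin{theorem}\label{thm:ub}
For every $\calK\subseteq\calS^{n-1}$, $t\ge0$ and $1\le R\le\log\frac1\epsilon$,
\begin{equation}
m^*(\calK;\epsilon,R,t)\le Cq\Big(t+R+\frac{\log N(\calK,e^{-CR}\epsilon)}{\mu}\Big).
\end{equation}
\end{theorem}

For a Lipschitz model with $Lr\ge1$, the logarithm is $O(H)$ by \eqref{eq:cover}, and $R\mu\le\log\frac1\epsilon\le H$. This gives the upper bound in \eqref{eq:main} for $R\le\log\frac1\epsilon$. For larger $R$, we use only $\lfloor\log\frac1\epsilon\rfloor$ rounds.

At the cost of the factor $\mu$, a single random draw works for all signals.

\begin{theorem}\label{thm:uniform}
Let $G:B_2^k(r)\to\calS^{n-1}$ be $L$-Lipschitz with $Lr\ge1$, and let $1\le R\le\log\frac1\epsilon$. There is an $(R,m)$-scheme with $m=O(q(H+t))$ whose only randomness is one Gaussian matrix drawn in advance, and which uses $G$ only in the final decoding. With probability at least $1-e^{-(H+t)}$ over this matrix, $\|\hat\bx-\bx\|\le\epsilon$ holds for all $\bx\in G(B_2^k(r))$ and all patterns of at most $t$ flips.
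\end{theorem}

By Theorem~\ref{thm:main}, this is optimal when $R=O(1)$, when $R=\Omega(\log\frac1\epsilon)$, and when $t=\Omega(H)$. The two theorems are proved in Appendices~\ref{app:ub} and~\ref{app:uniform}.

\subsubsection{Proof Outline for Theorem~\ref{thm:ub}}

We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. For a unit vector $\bc$ and $\rho\in(0,1]$, define
\begin{equation}\label{eq:T}
\bT=\bI-(1-\rho)\bc\bc^T,\qquad D(\by)=\max\{\rho,\|\by-\bc\|\}.
\end{equation}
The map $\bT$ magnifies angles near $\bc$ by about $\frac1\rho$. The first lemma also controls its effect far from $\bc$, which matters when flips have led us to a wrong center.

\begin{lemma}\label{lem:zoom}
For all unit vectors $\by,\by'$,
\[
\dS(\bT\by,\bT\by')\ge\frac{\rho\,\|\by-\by'\|}{9D(\by)D(\by')}.
\]
\end{lemma}

The second lemma solves the problem on the circle. We call its procedure \emph{phase search}.

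\begin{lemma}\label{lem:search}
Given $\bv_0\in\calS^1$, $\delta>0$ and positive integers $s,B$, there is a deterministic procedure that takes $s$ rounds of $B$ sign measurements of an unknown $\bv\in\calS^1$ and has the following guarantee. If $\|\bv-\bv_0\|\le\delta$ and $\ell$ signs are flipped, then its output satisfies
\[
\|\hat\bv-\bv\|\le2\delta\,(18/B)^s\,e^{2\ell}.
\]
\end{lemma}

A \emph{phase map} is a map $\phi(\bx)=\bZ\bx/\|\bZ\bx\|$, where $\bZ\in\bbR^{2\times n}$ has i.i.d.\ standard Gaussian entries. Since $\sign\langle\ba,\phi(\bx)\rangle=\sign\langle\bZ^T\ba,\bx\rangle$, we can run phase search on $\phi(\bx)$ using sign measurements of $\bx$.

\begin{lemma}\label{lem:phase}
For distinct $\bx,\by\in\calS^{n-1}$, the ratio $X=\|\phi(\bx)-\phi(\by)\|/\|\bx-\by\|$ satisfies $\bbP(X\le u)\le3u$ and $\bbP(X>u)\le2/u$ for all $u>0$.
\end{lemma}

The proof then proceeds as follows, for a net of size $e^h$:
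\begin{enumerate}
\item Suppose that we learn $d$ independent phases of $\bx$ to precision $\gamma$. A net point at distance $e^u\gamma$ from $\bx$ remains plausible with probability $e^{-\Omega(du)}$, so a union bound gives error $\gamma e^{O(1+h/d)}$. With $d\approx(h+t)/R$, the loss is $e^{O(R)}$, which is offset by multiplying $B$ by a constant. This is the scheme of Theorem~\ref{thm:uniform}.
\item The union bound is wasteful at most precisions $\gamma$. The number of net points within a given distance of $\bx$ grows by a factor of at most $e^h$ over all scales, so it can grow quickly at only a few of them. If we stop after a random number of rounds, then most plausible points are close to $\bx$, even when $d$ is smaller by a factor of $\mu$.
\item Random stopping leaves rounds unused. We spend them on further stages with geometrically decreasing lengths and increasing values of $d$. The last stage has enough phases for the union bound.
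\end{enumerate}

\subsection{Lower Bound}\label{sec:lb}

The next result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
Under the assumptions of Theorem~\ref{thm:main}, there is an $L$-Lipschitz map $G:B_2^k(r)\to\calS^{n-1}$ with $m^*(G(B_2^k(r));\epsilon,R,t)\ge cq(t+H/\mu)$.
\end{theorem}

The proof, in Appendix~\ref{app:lb}, bounds the two terms separately:
\begin{itemize}
\item For the term $qt$, the signal lies on an arc. By spending $t/R$ flips per round, the adversary merges that many consecutive thresholds.
\item For the term $qH/\mu$, the signals come from points of $[0,1)^d$ whose first $R$ digits, in a base of order $q$, lie in a random codebook. Inside the cube specified by these digits we place $e^{\Theta(Rd)}$ separated points. Any $m'$ hyperplanes cut a random subcube into only $e^{O(d+m'/q)}$ pieces on average, and a small codebook inherits this property for all choices of hyperplanes. After $R$ rounds and $cqRd$ measurements, there are too few pieces to identify the signal. Each digit costs entropy about $d\min\{R,\lambda\}$, so a Lipschitz model can afford $d\approx H/(R\mu)$.
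\end{itemize}

\section{Logarithmically Many Rounds and Arbitrary Models}\label{sec:every}

A minimax lower bound says nothing about a particular trained model. With logarithmically many rounds, we can characterize the sample complexity of each model separately.

\subsection{Attaining the Metric Entropy}

For $R\approx\log\frac1\epsilon$, Theorem~\ref{thm:ub} involves the covering number at scale $\epsilon^{C}$. This can be arbitrarily larger than the covering number at scale $\epsilon$. The following theorem works at the correct scale, and as a result it also tolerates representation error.

\begin{theorem}\label{thm:every}
Let $\calK\subseteq\calS^{n-1}$ have diameter $\Delta>\epsilon$, let $\zeta\in(0,1)$, and let $R=\lceil\log\frac{2\Delta}{\epsilon}\rceil$. There is an $(R,m)$-scheme with
\begin{equation}
m\le C\Big(\log N(\calK,c\epsilon)+t+R+\log\frac1\zeta\Big)
\end{equation}
such that $\bbP(\|\hat\bx-\bx\|\le\epsilon)\ge1-\zeta$ for every unit vector $\bx$ within distance $c\epsilon$ of $\calK$ and every adversary with $t$ flips.
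\end{theorem}

The scheme keeps positive weights $w$ on a finite set $\calM\subseteq\calS^{n-1}$, and divides $w(\by)$ by $e$ for each received sign that disagrees with $\by$. For $\epsilon_0\in(0,1]$ and an integer $p\ge1$, define
\begin{equation}
\Psi(w)=\sum_{\by,\by'\in\calM\,:\,\|\by-\by'\|>\epsilon_0}\|\by-\by'\|^p\,w(\by)w(\by').
\end{equation}
The key fact is that one round contracts $\Psi$, whatever the answers are.

\begin{lemma}\label{lem:contract}
For any weights $w$, there exist $\bc\in\calM$ and $\rho\in[\epsilon_0,1]$ with the following property. Take $B$ independent rows $\bT\bg_i$, with $\bT$ as in \eqref{eq:T} and $\bg_i$ standard Gaussian. Let $w_{\bb}$ be the weights after receiving $\bb\in\{-1,1\}^B$. Then
\[
\bbE\max_{\bb}\Psi(w_{\bb})\le(63p/B)^p\,\Psi(w).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(w)$ and $W=\sum_{\by}w(\by)$. By averaging, some $\bc\in\calM$ satisfies
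\[
\sum_{\|\by-\bc\|>\epsilon_0}\|\by-\bc\|^pw(\by)\le\Psi/W.
\]
Set $\rho=\max\{\epsilon_0,\frac12(\Psi/W^2)^{1/p}\}\le1$. Call $\by$ \emph{outer} if $\|\by-\bc\|>\rho$. Since $\Psi\le(2\rho)^pW^2$, we have
\begin{equation}\label{eq:moments}
\sum_{\by\text{ outer}}D(\by)^pw(\by)\le\frac\Psi W,\qquad\sum_{\by}D(\by)^pw(\by)\le\rho^pW+\frac\Psi W\le(3\rho)^pW.
\end{equation}

Fix a pair $\by,\by'$, and let $Y$ be the number of rows on which their signs differ. Each such row contradicts one of the two, so $w_{\bb}(\by)w_{\bb}(\by')\le e^{-Y}w(\by)w(\by')$ for every $\bb$. By \eqref{eq:angle}, $Y$ is binomial with parameters $B$ and $\alpha=\dS(\bT\by,\bT\by')$, so $\bbE e^{-Y}\le e^{-B\alpha/2}$. Lemma~\ref{lem:zoom} and the inequality $\alpha^pe^{-B\alpha/2}\le(\frac{2p}{eB})^p$ give
\begin{equation}\label{eq:pair}
\|\by-\by'\|^p\,\bbE e^{-Y}\le\Big(\frac{7p}{B}\cdot\frac{D(\by)D(\by')}{\rho}\Big)^p.
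\end{equation}

We sum \eqref{eq:pair} against $w(\by)w(\by')$ over the pairs appearing in $\Psi$. By \eqref{eq:moments}, the pairs containing an outer point contribute at most $2(21p/B)^p\Psi$. For the remaining pairs, the right side of \eqref{eq:pair} equals $(7p/B)^p\rho^p$. These contribute at most $(7p/B)^p\Psi$. Indeed, if $\rho>\epsilon_0$ then $\rho^pW^2\le\Psi$, and if $\rho=\epsilon_0$ then $\rho<\|\by-\by'\|$ for each pair. The total is at most $3(21p/B)^p\Psi\le(63p/B)^p\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $C_1=\lceil63e^{10}\rceil$, $c=\frac1{8C_1}$ and $\epsilon_0=\frac\epsilon2$. Let $\calM$ be a smallest $c\epsilon$-net of $\calK$, and set
\[
p=\Big\lceil\frac{\log|\calM|+t+\log(2/\zeta)}{R}\Big\rceil,\qquad B=C_1p.
\]
Start from $w_0\equiv1$, choose the rows of each round by Lemma~\ref{lem:contract}, and output a point $\hat\bx\in\calM$ of largest final weight $w_R$. This uses $m=C_1pR$ measurements. Since $\Psi(w_0)\le|\calM|^2\Delta^p\le e^{3pR}\epsilon_0^p$, we get $\bbE\Psi(w_R)\le e^{-7pR}\epsilon_0^p$. Hence, except with probability $e^{-pR}$,
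\begin{equation}\label{eq:final}
\Psi(w_R)\le e^{-6pR}\epsilon_0^p.
\end{equation}

Fix $\bx_0\in\calM$ with $\|\bx-\bx_0\|\le2c\epsilon$, and let $Z$ count the rows on which the signs of $\bx$ and $\bx_0$ differ. By \eqref{eq:angle} and \eqref{eq:normalize}, each row has this property with conditional probability
\[
\dS(\bT\bx,\bT\bx_0)\le\|\bx-\bx_0\|/\rho\le1/(2C_1).
\]
Thus $\bbE e^Z\le e^{(e-1)m/(2C_1)}\le e^{pR}$, and $Z\le2pR$ except with probability $e^{-pR}$. In that case, $w_R(\hat\bx)\ge w_R(\bx_0)\ge e^{-t-Z}\ge e^{-3pR}$. Together with \eqref{eq:final}, this forces $\|\hat\bx-\bx_0\|\le\epsilon_0$, and so $\|\hat\bx-\bx\|\le\epsilon$. The failure probability is at most $2e^{-pR}\le\zeta$.
\end{proof}

\subsection{Implications for Individual Generative Models}

All of our lower bounds use the following \emph{counting principle}. Suppose that $\bx$ is uniform on $P$ signals whose pairwise distances exceed $2\epsilon$. Fix the randomness of the scheme and a deterministic adversary. If these signals produce at most $P'$ distinct transcripts $(\bb_1,\ldots,\bb_R)$, then the success probability is at most $P'/P$, because each output is $\epsilon$-close to at most one signal.

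\begin{corollary}\label{cor:every}
Let $G:B_2^k(r)\to\calS^{n-1}$ be any continuous map whose range $\calK$ has diameter $\Delta>2\epsilon$. For all $t\ge0$ and $R\ge\log\frac{2\Delta}{\epsilon}$,
\begin{equation}
\tfrac12\big(\log N(\calK,2\epsilon)+t\big)\le m^*(\calK;\epsilon,R,t)\le C\big(\log N(\calK,c\epsilon)+t\big).
\end{equation}
\end{corollary}

\begin{proof}
Since $\calK$ is connected, $N(\calK,c\epsilon)\ge\frac{\Delta}{2c\epsilon}$. The entropy term in Theorem~\ref{thm:every} therefore absorbs $\lceil\log\frac{2\Delta}{\epsilon}\rceil+\log3$, which gives the upper bound.

For the lower bound, a maximal subset with pairwise distances exceeding $2\epsilon$ is a $2\epsilon$-net, and there are at most $2^m$ transcripts. Hence $2^m\ge\frac23N(\calK,2\epsilon)$, so $m\ge\log N(\calK,2\epsilon)-1$. Also $m\ge t+1$, since otherwise the adversary can make every sign positive. Adding the two inequalities finishes the proof.
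\end{proof}

\begin{remark}
The rows in Lemma~\ref{lem:contract} can be selected from a stream of standard Gaussian vectors. Accepting $\ba$ with probability $\exp(-\frac12(\rho^{-2}-1)\langle\ba,\bc\rangle^2)$ produces the required law, at acceptance rate $\rho\ge\frac\epsilon2$. For a Lipschitz model and $t=0$, the scheme thus inspects $O(H/\epsilon)$ Gaussian rows in expectation, as many as in \cite{LGTS20}, but reads the signs of only $O(H)$ of them.
\end{remark}

\section{Neural Network Generative Models}\label{sec:nn}

Let $\tilde G:\bbR^k\to\bbR^n$ be a feedforward network with $d$ layers, at most $w\ge k$ nodes per layer, and arbitrary offsets. Signs carry no information about the norm, so we consider normalized outputs $\tilde G(\bz)/\|\tilde G(\bz)\|$.

\begin{corollary}
Let $\epsilon\le1/e$. For all $R\ge1$ and $t\ge0$, we have $m^*(\calK;\epsilon,R,t)=O(q(t+H_{\rm net}/\mu))$ in each of the following cases:
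\begin{enumerate}
\item The activations are $1$-Lipschitz, the weights have magnitude at most $W_{\max}$, and $\calK$ consists of the normalized outputs with $\|\bz\|\le r$ and $\|\tilde G(\bz)\|\ge a>0$. Here $H_{\rm net}=k\log(1+r(wW_{\max})^d/a)+k\log\frac1\epsilon$.
\item The activations are ReLUs, the weights are arbitrary, and $\calK$ consists of all normalized nonzero outputs. Here $H_{\rm net}=kd\log\frac{ew}{k}+k\log\frac1\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the normalized map is Lipschitz on its domain with constant $L=(wW_{\max})^d/a$, as in \cite[Sec.~IV]{LGTS20}. Hence $N(\calK,\eta)\le(1+2Lr/\eta)^k$.

In the second case, each layer splits each affine piece into at most $(ew/k)^k$ pieces (see Appendix~\ref{app:digits}), and the image of a piece spans at most $k+1$ dimensions. Hence $N(\calK,\eta)\le(ew/k)^{kd}(3/\eta)^{k+1}$ for $\eta\le1$.

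Now apply Theorem~\ref{thm:ub} with $\min\{R,\lfloor\log\frac1\epsilon\rfloor\}$ rounds.
\end{proof}

In particular, $O(\log\frac1\epsilon)$ rounds and $O(kd\log\frac{ew}{k}+k\log\frac1\epsilon+t)$ measurements suffice for ReLU networks. With this many rounds, the costs of depth, accuracy and noise add.

\section{Conclusion}

We have found the order of the minimax sample complexity of 1-bit CS with Lipschitz generative priors for all numbers of rounds and adversarial flips. We have also shown that, with logarithmically many rounds, sign measurements are as efficient as arbitrary yes/no questions for every continuous model, up to constants.

Some questions remain. For uniform recovery, our bounds differ by a factor of at most $\mu\le\sqrt{\log(1/\epsilon)}$ at intermediate values of $R$. Our lower bound does not cover very small $k$, $Lr$ or $n$. We have not addressed efficient decoding or additive noise before quantization, and we have not optimized any constants.

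\appendices

\section{Proofs of Lemmas~\ref{lem:zoom}--\ref{lem:phase} (Auxiliary Results)}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:zoom}}

Let $\theta$ be the angle between $\by$ and $\by'$, and let $\theta'$ be the angle between $\bT\by$ and $\bT\by'$. We have $\|\bT\by\|\le\min\{1,\sqrt2D(\by)\}$. The singular values of $\bT$ are $\rho,1,\ldots,1$, so it multiplies areas by at least $\rho$:
\begin{equation}\label{eq:area}
\|\bT\by\|\,\|\bT\by'\|\sin\theta'\ge\rho\sin\theta.
\end{equation}
If $\theta\le\frac\pi2$, then $\sin\theta\ge\|\by-\by'\|/\sqrt2$, and hence
\begin{equation}\label{eq:theta}
\theta'\ge\frac{\rho\|\by-\by'\|}{2\sqrt2D(\by)D(\by')}.
\end{equation}

Now let $\theta>\frac\pi2$, and label the points so that $\|\by-\by'\|\le2D(\by')$. If $\theta<\pi$, the cone generated by $\by,\by'$ contains a unit vector $\by''\perp\by$. Then $\theta'$ is at least the angle between $\bT\by$ and $\bT\by''$. Applying \eqref{eq:area} to $\by,\by''$ gives $\theta'\ge\rho/(\sqrt2D(\by))$, and this bound is trivial if $\theta=\pi$. So \eqref{eq:theta} holds in all cases. Finally, $2\sqrt2\pi<9$.

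\subsection{Proof of Lemma~\ref{lem:search}}

Give each point of the arc $\{\by\in\calS^1:\|\by-\bv_0\|\le\delta\}$ the weight $w(\by)=e^{-j}$, where $j$ is the number of received signs that disagree with $\by$. Let $\bc$ be a point of maximal weight $W$, and let
\[
\Psi=\sup_{\by,\by'}\|\by-\by'\|\,w(\by)w(\by').
\]
Initially $\Psi\le2\delta$. In each round, set $\rho=\Psi/(2W^2)\in(0,1]$ and use the rows $\bT\ba_i$, where $\ba_i=(\cos\frac{i\pi}{B},\sin\frac{i\pi}{B})$ for $i=1,\ldots,B$.

Since $w(\by)\|\by-\bc\|\le\Psi/W=2\rho W$, we have $w(\by)D(\by)\le2\rho W$. For a pair with $\alpha=\dS(\bT\by,\bT\by')$, Lemma~\ref{lem:zoom} therefore gives
\[
\|\by-\by'\|\,w(\by)w(\by')\le36\alpha\rho W^2=18\alpha\Psi.
\]
The lines $\ba_i^\perp$ are equally spaced, so at least $B\alpha-1$ of them strictly separate $\bT\by$ from $\bT\by'$. After the round, the left side is thus at most $18\alpha e^{1-B\alpha}\Psi\le18\Psi/B$, whatever the answers.

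After $s$ rounds, $\Psi\le2\delta(18/B)^s$. Output a point $\hat\bv$ of maximal weight. Then $w(\hat\bv)\ge w(\bv)=e^{-\ell}$, so $\|\hat\bv-\bv\|\le e^{2\ell}\Psi$.

\subsection{Proof of Lemma~\ref{lem:phase}}

If $\ba$ is uniform on $\calS^1$ and independent of $\bZ$, then $\bZ^T\ba$ is standard Gaussian. By \eqref{eq:angle}, $\bbE\,\dS(\phi(\bx),\phi(\by))=\dS(\bx,\by)$, and hence $\bbE X\le\frac\pi2$. Markov's inequality gives the second claim.

For the first claim, let $\theta$ be the angle between $\bx$ and $\by$. Write $\bZ\bx=\bg$ and $\bZ\by=\bg\cos\theta+\bg'\sin\theta$, with $\bg,\bg'$ independent standard Gaussian vectors in $\bbR^2$. Let $\xi$ be the coordinate of $\bg'$ orthogonal to $\bg$, and let $U=\xi/\sqrt{\|\bg\|^2+\|\bg'\|^2}$. Then $U$ is distributed as a coordinate of a uniform point on $\calS^3$, so its density is at most $\frac2\pi$.

The component of $\phi(\by)$ orthogonal to $\phi(\bx)$ has length at least $|U|\sin\theta$. Thus $X\ge|U|/\sqrt2$ for $\theta\le\frac\pi2$. For fixed $\bg,\bg'$, the distance $\|\phi(\bx)-\phi(\by)\|$ increases with $\theta$, so for $\theta>\frac\pi2$ it is at least $|U|$. In both cases $X\ge|U|/2$, and $\bbP(X\le u)\le8u/\pi\le3u$.

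\section{Proof of Theorem~\ref{thm:ub} (Upper Bound)}\label{app:ub}

Let $\calM$ be a smallest $\eta$-net of $\calK$, with $\eta$ chosen below, and let $h=\log|\calM|$. Fix $\bx\in\calK$, and let $\nu(\gamma)$ be the number of points of $\calM$ within distance $\gamma$ of $\bx$. We call a radius $\gamma\ge\eta$ \emph{$(d,g)$-regular} if
\begin{equation}\label{eq:regular}
\nu(e^u\gamma)\le e^{du/8}\,\nu(\gamma)\qquad\text{for all }u\ge g.
\end{equation}
This notion is used only in the analysis.

\subsection{A Single Stage}

A stage is given a unit vector $\bc$, a number $\delta>0$, and positive integers $d,B,s$. Define
\begin{equation}\label{eq:gamma}
\gamma=\delta\,(18/B)^s\,e^{24t/d}.
\end{equation}
Draw fresh independent phase maps $\phi_1,\ldots,\phi_d$. In parallel, run phase search on each $\phi_i(\bx)$, with initial point $\phi_i(\bc)$, initial radius $48\delta$, and parameters $s,B$. Call the results $\hat\bv_i$. Form the list
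\[
\calL=\big\{\by\in\calM:\|\hat\bv_i-\phi_i(\by)\|\le144\gamma\text{ for at least }3d/4\text{ indices }i\big\}.
\]
Output a uniformly random $\bc'\in\calL$, or any unit vector if $\calL$ is empty.

\begin{lemma}\label{lem:stage}
Suppose that $\|\bx-\bc\|\le\delta$, and that $\gamma$ is $(d,g)$-regular for an integer $g\ge14$. Then $\bbP(\|\bc'-\bx\|>e^g\gamma)\le11e^{-d/72}$ for every adversary.
\end{lemma}

\begin{proof}
We use the Chernoff bound $\bbP(\mathrm{Bin}(d,\frac1{24})\ge\frac d{12})\le e^{-d/72}$. By Lemma~\ref{lem:phase}, except with probability $e^{-d/72}$, at most $d/12$ indices have $\|\phi_i(\bx)-\phi_i(\bc)\|>48\delta$. In addition, at most $d/12$ searches suffer more than $12t/d$ flips. On this event, Lemma~\ref{lem:search} gives
\begin{equation}\label{eq:goodphases}
\|\hat\bv_i-\phi_i(\bx)\|\le96\gamma\quad\text{for all but at most }d/6\text{ indices}.
\end{equation}

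\emph{Nearby points.} Let $\by\in\calM$ satisfy $\|\by-\bx\|\le\gamma$. Except with probability $e^{-d/72}$, at most $d/12$ indices have $\|\phi_i(\by)-\phi_i(\bx)\|>48\gamma$. Together with \eqref{eq:goodphases}, this implies $\by\in\calL$. By Markov's inequality, outside a further event of probability $2e^{-d/72}$, we have $|\calL|\ge\nu(\gamma)/2>0$.

\emph{Distant points.} Let $F$ count the points $\by\in\calM$ with $\|\by-\bx\|>e^g\gamma$ for which $\|\phi_i(\by)-\phi_i(\bx)\|\le240\gamma$ holds for at least $d/2$ indices. This count does not depend on the adversary. Under \eqref{eq:goodphases}, it includes every point of $\calL$ farther than $e^g\gamma$ from $\bx$.

By Lemma~\ref{lem:phase}, a point at distance in $(e^j\gamma,e^{j+1}\gamma]$, with $j\ge g$, is counted with probability at most $2^d(720e^{-j})^{d/2}\le e^{(8-j)d/2}$. By \eqref{eq:regular},
\[
\bbE F\le\nu(\gamma)\sum_{j\ge14}e^{(j+1)d/8+(8-j)d/2}\le4e^{-d}\nu(\gamma).
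\]
On the two good events, the random choice of $\bc'$ is distant with probability at most $2F/\nu(\gamma)$. The total failure probability is at most $3e^{-d/72}+8e^{-d}$.
\end{proof}

\subsection{Most Radii are Regular}

The next lemma is proved by the covering argument behind the one-sided maximal inequality.

\begin{lemma}\label{lem:regular}
In a geometric progression of radii that are at least $\eta$, with ratio $e^{\sigma}>1$, at most $\frac{8h}{d}(\frac1g+\frac1\sigma)$ terms fail to be $(d,g)$-regular. If $dg\ge8h$, then every radius $\gamma\ge\eta$ is $(d,g)$-regular.
\end{lemma}

\begin{proof}
For $a\ge\log\eta$, the function $f(a)=\log\nu(e^a)$ is nondecreasing with values in $[0,h]$. This gives the second claim.

For the first, take the smallest irregular term $e^a$, and choose $u\ge g$ with $f(a+u)-f(a)>du/8$. Remove all terms whose logarithms lie in $[a,a+u)$. There are at most $1+\frac u\sigma\le u(\frac1g+\frac1\sigma)$ of them. Repeat with the remaining irregular terms. The resulting intervals are disjoint, so their lengths sum to at most $8h/d$.
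\end{proof}

\subsection{Combining the Stages}

Since $R\le\log\frac1\epsilon$, we have $\mu=\min\{R,\lambda\}\ge1$. Let $I=\lfloor\log_{16}\mu\rfloor$. We run stages $i=0,\ldots,I$.

\emph{Lengths.} Let $R_0=R$ and $R_{I+1}=0$. For $1\le i\le I$, independently draw $R_i$ uniformly from the integers in $(2^{-i-1}R,2^{-i}R]$. Since $R\ge16^I$, there are at least $2^{-i-2}R$ choices. Stage $i$ takes $s_i=R_i-R_{i+1}\ge1$ rounds, and
\begin{equation}\label{eq:lengths}
\sum_is_i=R,\qquad\sum_ii\,s_i=\sum_{i=1}^IR_i\le R.
\end{equation}

\emph{Parameters.} Let $C_2=576e^{71}$, and let $B_0$ be the least multiple of $16^I$ that is at least $C_2q$. Since $16^I\le\lambda\le q$, we have $B_0\le2C_2q$. Set $\eta=(18/B_0)^R\ge e^{-CR}\epsilon$, and
\[
d_0=\Big\lceil\frac{1000(t+R+h/\mu)}{R}\Big\rceil,\qquad d_i=16^id_0,\qquad B_i=16^{-i}B_0.
\]
Every round uses $d_0B_0$ rows, so $m=Rd_0B_0=O(q(t+R+h/\mu))$, as required. Let $g_i=14\lceil2^{-i}R\rceil$ for $i<I$, and let $g_I=14R$.

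Stage $0$ starts from any unit vector, with $\delta_0=2$. Stage $i$ uses the parameters $(\delta_i,d_i,B_i,s_i)$, which define $\gamma_i$ through \eqref{eq:gamma}. Its output is the center for the next stage, and $\delta_{i+1}=e^{g_i}\gamma_i$. The output of stage $I$ is $\hat\bx$. The radii $\delta_i,\gamma_i$ depend only on $R_1,\ldots,R_I$, and $\gamma_i\ge(18/B_0)^R=\eta$.

\emph{Accuracy.} We have $\sum_ig_i\le70R$ and $\sum_i24t/d_i\le R$. If every stage succeeds in the sense of Lemma~\ref{lem:stage}, then \eqref{eq:lengths} gives
\[
\|\hat\bx-\bx\|\le\delta_{I+1}\le2e^{71R}(18/B_0)^R16^R\le q^{-R}=\epsilon.
\]

\emph{Failure probability.} Let $i<I$. Given $R_1,\ldots,R_i$, the radius $\gamma_i$ is uniform on at least $2^{-i-3}R$ terms of a geometric progression. The logarithm of its ratio is $\log(B_i/18)\ge\lambda-\log\lambda\ge\mu/2$. Also, $1/g_i\le2^i/\mu$. By Lemma~\ref{lem:regular}, $\gamma_i$ fails to be $(d_i,g_i)$-regular with probability at most
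\[
\frac{2^{i+3}}{R}\cdot\frac{8h}{16^id_0}\cdot\frac{2^i+2}{\mu}\le0.192\cdot4^{-i}.
\]
For the last stage, $d_Ig_I\ge\frac\mu{16}\cdot\frac{1000h}{\mu R}\cdot14R\ge8h$, so $\gamma_I$ is always regular. Conditioning on the lengths and applying Lemma~\ref{lem:stage} to each stage in turn, we bound the total failure probability by
\[
0.256+\sum_{i\ge0}11e^{-1000\cdot16^i/72}<\tfrac13.
\]

\section{Proof of Theorem~\ref{thm:uniform} (Uniform Recovery)}\label{app:uniform}

We use a standard consequence of Chevet's inequality, Dudley's inequality and Gaussian concentration \cite[Ch.~5 and~8]{Ver18}. If $\bZ$ is an $a\times n$ standard Gaussian matrix and $\mathbf 0\in S\subseteq B_2^n(\eta)$, then with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:chevet}
\sup_{\bv\in S}\|\bZ\bv\|\le C\Big(\eta\sqrt{a+u}+\int_0^\eta\sqrt{\log N(S,\xi)}\,d\xi\Big).
\end{equation}

Let $\calK=G(B_2^k(r))$, and let $\calM$ be a smallest $\eta$-net of $\calK$, where $\eta\le1$. For $\bx\in\calK$, let $\bx_0$ be a nearest net point. Draw $d$ independent phase maps $\phi_i$, with matrices $\bZ_i$. The set $S=\{\bx-\bx_0:\bx\in\calK\}$ satisfies $N(S,\xi)\le(6Lr/\xi)^{2k}$ for $\xi\le\eta$. Hence, provided that $Rd\ge k\log(6Lr/\eta)$, \eqref{eq:chevet} gives an absolute constant $C_3\ge1$ such that, except with probability $e^{-Rd}$,
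\begin{equation}\label{eq:residual}
\sum_{i=1}^d\|\bZ_i(\bx-\bx_0)\|^2\le C_3^2Rd\,\eta^2\qquad\text{for all }\bx\in\calK.
\end{equation}
Choose
\[
\gamma=\frac{\epsilon e^{-2R}}{96},\qquad\beta=e^{-12R},\qquad\eta=\frac{\beta\gamma}{7C_3\sqrt R},\qquad d=\Big\lceil\frac{C_4(H+t)}{R}\Big\rceil.
\]
Since $R\le\log\frac1\epsilon$, we have $k\log(6Lr/\eta)=O(H)$, so the proviso holds for a large enough $C_4\ge24$. We need two further events:
\begin{enumerate}
\item For each $\by\in\calM$, at most $d/12$ indices have $\|\bZ_i\by\|\le\beta$. For a given $\by$, this fails with probability at most $2^d\beta^{d/6}\le e^{-Rd}$.
\item For all $\by,\by'\in\calM$ with $\|\by-\by'\|\ge\frac\epsilon2$, fewer than $d/2$ indices have $\|\phi_i(\by)-\phi_i(\by')\|\le4\gamma$. By Lemma~\ref{lem:phase}, for a given pair this fails with probability at most $(96\gamma/\epsilon)^{d/2}=e^{-Rd}$.
\end{enumerate}
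For large $C_4$, all three events hold except with probability $3|\calM|^2e^{-Rd}\le e^{-(H+t)}$. Assume that they do.

Run phase search on each $\phi_i(\bx)$ with $\delta=2$, $s=R$ and $B=\lceil384\cdot18e^3q\rceil$. This uses $RdB=O(q(H+t))$ measurements. Output any $\by\in\calM$ such that $\|\hat\bv_i-\phi_i(\by)\|\le2\gamma$ for at least $3d/4$ indices.

To see that $\bx_0$ qualifies, discard the indices with $\|\bZ_i\bx_0\|\le\beta$, those with $\|\bZ_i(\bx-\bx_0)\|>\beta\gamma/2$, and those with more than $12t/d$ flips. Each group has size at most $d/12$, the second by \eqref{eq:residual}. For every other index, $\bZ_i\bx\ne\mathbf 0$, and $\|\phi_i(\bx)-\phi_i(\bx_0)\|\le\gamma$ by \eqref{eq:normalize}. Moreover, Lemma~\ref{lem:search} gives $\|\hat\bv_i-\phi_i(\bx)\|\le4(18e/B)^R\le\gamma$.

Any qualifying $\by$ therefore has $\|\phi_i(\by)-\phi_i(\bx_0)\|\le4\gamma$ for at least $d/2$ indices. By the second event, $\|\by-\bx\|\le\frac\epsilon2+\eta\le\epsilon$.

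\section{Proof of Theorem~\ref{thm:lb} (Lower Bound)}\label{app:lb}

It suffices to construct one model that needs $\Omega(qt)$ measurements and one that needs $\Omega(qH/\mu)$, and to take the harder of the two.

\subsection{Building Generative Models}

For $d<n$, define $\iota:\bbR^d\to\calS^{n-1}$ by
\[
\iota(\bv)=\frac{(\bv,1,0,\ldots,0)}{\sqrt{1+\|\bv\|^2}}.
\]
This map is $1$-Lipschitz, being an isometry followed by projection onto the unit ball. The parallelogram spanned by $(\bv,1)$ and $(\bv',1)$ has area at least $\|\bv-\bv'\|$. The distance between unit vectors is at least the sine of their angle, so
\begin{equation}\label{eq:iota}
\|\iota(\bv)-\iota(\bv')\|\ge\tfrac12\|\bv-\bv'\|\qquad\text{for }\bv,\bv'\in B_2^d(1).
\end{equation}
A sign measurement of $\iota(\bv)$ is an \emph{affine query}, by which we mean a function $\bv\mapsto\sign(\langle\ba,\bv\rangle+a_0)$.

\begin{lemma}\label{lem:embed}
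Let $\beta\ge1$. Let $f$ map a set of words of length $J$ over an alphabet of size $\lceil\beta^k\rceil$ into $\bbR^d$, where $d<n$. Suppose that $\|f(\omega)-f(\omega')\|\le Lr(8\beta)^{-j}$ whenever $\omega,\omega'$ first differ in position $j$. Then some $L$-Lipschitz $G:B_2^k(r)\to\calS^{n-1}$ has every $\iota(f(\omega))$ in its range.
\end{lemma}

\begin{proof}
By a volume comparison, $B_2^k(1)$ contains $\lceil\beta^k\rceil$ points $\bp_1,\bp_2,\ldots$ at pairwise distances at least $1/\beta$. Let
\[
\bz(\omega)=\frac r2\sum_{i=1}^J(8\beta)^{-(i-1)}\bp_{\omega_i}\in B_2^k(r).
\]
If $\omega,\omega'$ first differ in position $j$, then
\[
\|\bz(\omega)-\bz(\omega')\|\ge\frac r2(8\beta)^{-(j-1)}\Big(\frac1\beta-\frac2{8\beta-1}\Big)\ge r(8\beta)^{-j}.
\]
Thus $\bz(\omega)\mapsto f(\omega)$ is $L$-Lipschitz. By Kirszbraun's theorem \cite{Kir34}, it extends to an $L$-Lipschitz map from $\bbR^k$ to $\bbR^d$. Compose this extension with $\iota$.
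\end{proof}

\subsection{Proof of the $\Omega(qt)$ Lower Bound}

Take $d=1$ and $G(\bz)=\iota(z_1/r)$, which is $L$-Lipschitz because $Lr\ge1$. Consider the signals $\bx_i=\iota(5\epsilon i)$ for integers $0\le i\le\frac1{5\epsilon}$. There are at least $\frac1{5\epsilon}$ of them, and their pairwise distances exceed $2\epsilon$ by \eqref{eq:iota}.

Let $\ell=\lfloor t/R\rfloor+1$. In a round with $m'$ rows, let $a_i$ be the number of rows on which $\bx_i$ and $\bx_0$ have different signs. Each row changes sign at most once along the sequence, so the sign vectors of $\bx_i$ and $\bx_{i'}$ differ in exactly $|a_i-a_{i'}|$ entries. The adversary groups the signals by the value of $\lfloor a_i/\ell\rfloor$, and reports the sign vector of the first signal in the true signal's group. This costs at most $\ell-1\le t/R$ flips, and leaves at most $1+m'/\ell$ possible reports.

By induction on the number of rounds and the AM--GM inequality, there are at most $(1+\frac m{R\ell})^R$ transcripts. The counting principle gives $(1+\frac m{R\ell})^R\ge\frac2{15\epsilon}$, so $m\ge R\ell(\frac q8-1)$. Since $R\ell>t$, we get $m\ge qt/16$ when $q\ge16$. When $q<16$, the same bound follows from $m>t$, which holds as in Corollary~\ref{cor:every}.

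\subsection{A Codebook That is Hard for All Queries}\label{app:digits}

From now on, no signs are flipped. We use two standard facts \cite[Ch.~6 and~10]{Mat02}. First, at most $N$ affine queries, where $N\ge d$, produce at most $(eN/d)^d$ sign patterns on $\bbR^d$. (Raising all offsets slightly makes each realized pattern occur on a full-dimensional cell.) Second, by the Sauer--Shelah lemma, affine queries induce at most $(P+1)^{d+1}$ distinct functions on any $P$ points of $\bbR^d$.

Fix an integer $Q\ge2$, and call the elements of $\{0,\ldots,Q-1\}^d$ \emph{digits}. Let $\calF\subseteq[0,1)^d$ be finite and nonempty. For a list $\calA$ of affine queries and a digit $\bu$, let $n_{\calA}(\bu)$ be the number of sign patterns that $\calA$ produces on $(\bu+\calF)/Q$.

\begin{lemma}\label{lem:codebook}
For positive integers $m,M$, let $S=M^2(d+1)(m+1)\lceil\log(Q^d|\calF|+1)\rceil$. There is a distribution supported on at most $\min\{Q^d,S\}$ digits such that every list $\calA$ of $m'\le m$ affine queries satisfies
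\[
\bbE\min\{n_{\calA}(\bu),M\}\le e^{2d+m'/Q}.
\]
\end{lemma}

\begin{proof}
Add to $\calA$ the $d(Q-1)$ queries $\sign(v_i-j/Q)$, for $1\le i\le d$ and $1\le j<Q$. These identify the subcube $(\bu+[0,1)^d)/Q$ that contains a point. Hence $\sum_{\bu}n_{\calA}(\bu)\le(e(m'+dQ)/d)^d$, and the mean of $n_{\calA}$ over all $Q^d$ digits is at most $e^{d+m'/Q}$.

Draw $S$ independent uniform digits. By Hoeffding's inequality, the empirical mean of $\min\{n_{\calA},M\}$ exceeds $e^{d+m'/Q}+1$ with probability at most $e^{-2S/M^2}$. The function $n_{\calA}$ depends only on the values of the queries at $Q^d|\calF|$ points. There are thus at most $(Q^d|\calF|+1)^{(d+1)(m+1)}\le e^{S/M^2}$ lists to consider, and some sample works for all of them. Take its empirical distribution, and note that $e^{d+m'/Q}+1\le e^{2d+m'/Q}$.
\end{proof}

Let $\calV\subseteq[0,1)^d$ have $M$ points. For digits $\bu_1,\ldots,\bu_j$, define the cluster
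\[
\calV(\bu_1,\ldots,\bu_j)=\sum_{i=1}^jQ^{-i}\bu_i+Q^{-j}\calV\ \subseteq\ [0,1)^d.
\]
Let $\calF$ be the union of all clusters with $0\le j<R$, so that $|\calF|\le MQ^{dR}$. Let $\bu_1,\bu_2,\ldots$ be independent, with the distribution from Lemma~\ref{lem:codebook}.

\begin{lemma}\label{lem:transcripts}
Consider a deterministic strategy that makes at most $m'\le m$ affine queries in $j\le R$ adaptive rounds. The number $Y$ of transcripts that it produces on $\calV(\bu_1,\ldots,\bu_j)$ satisfies
\[
\bbE\min\{Y,M\}\le e^{2dj+m'/Q}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, we have $Y=1$. For $j\ge1$, let $\calA$ be the list of $m_1$ queries in the first round, and condition on $\bu_1$. The cluster equals $(\bu_1+\calV(\bu_2,\ldots,\bu_j))/Q$, which lies in $(\bu_1+\calF)/Q$. Hence, the first answer belongs to a set of $n_{\calA}(\bu_1)$ patterns that does not depend on $\bu_2,\ldots,\bu_j$.

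After the substitution $\bv=(\bu_1+\bv')/Q$, the continuation of the strategy following each pattern is a $(j-1)$-round strategy in $\bv'$, with at most $m'-m_1$ affine queries. The number $Y$ is at most the sum of the transcript counts of these continuations on $\calV(\bu_2,\ldots,\bu_j)$. Since $\min\{\cdot,M\}$ is subadditive, the induction hypothesis gives
\[
\bbE\big[\min\{Y,M\}\,\big|\,\bu_1\big]\le\min\{n_{\calA}(\bu_1)E,\,M\}\le E\min\{n_{\calA}(\bu_1),M\},
\]
where $E=e^{2d(j-1)+(m'-m_1)/Q}\ge1$. Now average over $\bu_1$ using Lemma~\ref{lem:codebook}.
\end{proof}

\subsection{Proof of the $\Omega(qH/\mu)$ Lower Bound}

{\bf The case $\lambda<20$.} Here $q\le e^{20}$, so it suffices to show that $m=\Omega(H)$. Let $d=\lfloor H/2\rfloor<n$, and choose $2^d$ points of $B_2^d(10\epsilon)$ at pairwise distances at least $5\epsilon$. Apply Lemma~\ref{lem:embed} with $J=1$ and $\beta=\frac{Lr}{160\epsilon}$. This is allowed because $\beta^k\ge e^{H/2}\ge2^d$ for large $C_0$. By \eqref{eq:iota} and the counting principle, $2^m\ge\frac23\,2^d$.

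{\bf The case $\lambda\ge20$.} Here $\mu=\min\{R,\lambda\}$. Set
\[
Q=\lfloor e^{-7}q\rfloor\ge e^{\lambda/2},\qquad d=\Big\lfloor\frac{H}{200R\mu}\Big\rfloor,\qquad m=RdQ,\qquad M=\lceil2e^{3Rd}\rceil\le e^{4Rd}.
\]
Since $R\mu\le\log\frac1\epsilon\le H/k$, we have $1\le d<n$ when $k\ge200$, and $m=\Omega(qH/\mu)$.

A ball of radius $\sigma\sqrt d$ in $\bbR^d$ has volume at most $(5\sigma)^d$. We can therefore choose $\calV$ to consist of $M$ points at pairwise distances at least $\frac15e^{-4R}\sqrt d$. Our signals are the vectors $\iota(\bv/\sqrt d)$, where $\bv$ ranges over the clusters $\calV(\bu_1,\ldots,\bu_R)$ whose digits lie in the support from Lemma~\ref{lem:codebook}.

\emph{No $(R,m)$-scheme recovers these signals.} Draw the digits independently from that distribution, and then draw $\bv$ uniformly from the cluster. By \eqref{eq:iota}, signals from the same cluster are separated by at least
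\[
\tfrac1{10}e^{-4R}Q^{-R}\ge\tfrac1{10}e^{3R}\epsilon>2\epsilon.
\]
Fix the randomness of the scheme, and apply the counting principle within each cluster. By Lemma~\ref{lem:transcripts}, the success probability is at most
\[
\frac{\bbE\min\{Y,M\}}{M}\le\frac{e^{3Rd}}{M}\le\frac12<\frac23.
\]

\emph{The signals lie in the range of an $L$-Lipschitz model.} Define $\beta$ by $(8\beta)^{2R}=LrQ^R$. Then $8\beta\ge\sqrt Q\ge64$, so $\beta\ge\sqrt{8\beta}$, and
\begin{equation}\label{eq:alphabet}
k\log\beta\ge\frac{k}{4R}\Big(\log(Lr)+\frac{R\lambda}{2}\Big)\ge\frac{H}{8R}.
\end{equation}
We first check that the support contains at most $\beta^k$ digits. If $\mu=\lambda$, then $\log Q^d\le d\lambda\le\frac{H}{200R}$. If $\mu=R$, then
\[
\log S\le8Rd+\lambda+O(\log H)\le\frac{H}{25R}+\frac{H}{kR}+O(\log H)\le\frac{H}{8R}.
\]
The last step holds for large $C_0$, because $R^2\le\log\frac1\epsilon\le H$ implies $H/R\ge\sqrt H$, and $H\ge k\ge C_0$. In addition, \eqref{eq:alphabet} gives $M\le e^{H/50}\le\beta^{kR}$.

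We can thus label each point $\bv/\sqrt d$ by a word of length $2R$ over an alphabet of size $\lceil\beta^k\rceil$. The first $R$ letters give the digits, and the last $R$ letters give the element of $\calV$. Two points whose words first differ in position $j$ are within distance $Q^{-\min\{j-1,R\}}$. By Lemma~\ref{lem:embed}, it remains to verify that
\[
(8\beta)^j\le Lr\,Q^{\min\{j-1,R\}}\qquad(1\le j\le2R).
\]
For $j>R$, this follows from the definition of $\beta$. For $j\le R$, the assumption $Lr\ge q\ge Q$ gives $(8\beta)^j\le(Lr)^{1/2}Q^{j/2}\le Lr\,Q^{j-1}$. This completes the proof of Theorem~\ref{thm:lb}.

\end{document}
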